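\documentclass[12pt, a4paper]{amsart}

\usepackage{amsmath, amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\DM}{\ensuremath{\mathtt{DM}}}
\newcommand{\CritG}{\ensuremath{\mathrm{C}_{\mathit{g}}}}
\newcommand{\CritB}{\ensuremath{\mathrm{C}_{\mathit{b}}}}

\begin{document}

\title[Stable Secretaries in Random Order]
{Stable Secretaries in Random Order: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the stable secretaries problem, a known number of ranked applicants are
assigned online to ranked positions.
Babichenko, Emek, Feldman, Patt-Shamir, Peretz, and Smorodinsky proved that
under a uniformly random arrival order, one can ensure that in expectation,
$\Omega(n)$ applicants (or, alternatively, positions) are matched and belong
to no blocking pair, where $n$ is the size of the smaller side.
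We give a short proof of this theorem.
After sampling a third of the applicants, the algorithm follows a single
greedy rule, and its gain is bounded by counting the vacant positions.
When both sides have size $n \to \infty$, the fraction guaranteed with high
probability also improves, from $1/5 - o(1)$ to
$\frac{1}{2} \ln 3 - \frac{1}{3} - o(1) \approx 0.216$.
\end{abstract}

\maketitle

\section{Introduction}
In the classic \emph{secretary problem} (see \cite{F89} for its history), an
employer meets applicants in random order, can only compare those met so far,
and must decide about each one on the spot.
Babichenko et al.\ \cite{BEFPPS} asked what happens when the employer has many
positions to fill, some more attractive than others.
They judge an assignment by its \emph{blocking pairs} \cite{GS62}: an
applicant and a position that would both rather be with each other than with
their assigned partners.

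An employer who sees everyone in advance avoids blocking pairs by sorting.
The main theorem of \cite{BEFPPS} says that an online employer can still keep
a constant fraction of the filled positions, or of the hired applicants, out
of all blocking pairs.
The purpose of this paper is to prove that theorem in a simpler way.

\subsection{The Model.}
We use the terminology of \cite{BEFPPS}.
The positions form a set $G$ of \emph{girls} and the applicants form a set $B$
of \emph{boys}.
Both sets are finite, non-empty, and totally ordered by $\succ$;
we say that $x$ is \emph{stronger} than $y$ if $x \succ y$.
The decision maker (\DM{}) knows $G$, its order, and $|B|$.
The boys arrive one by one in a uniformly random order.
When a boy arrives, \DM{} learns how he compares with the earlier boys, and
irrevocably matches him to a \emph{free} (so far unmatched) girl or leaves him
unmatched.

A girl and a boy \emph{block} the final matching if each of them is either
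unmatched or matched to someone weaker than the other.
A matched individual who is in no blocking pair is \emph{satisfied}.
Thus,
\begin{equation} \label{equation:satisfied}
\parbox{0.8\textwidth}{a matched boy is satisfied if and only if every girl
stronger than his partner is matched to a boy stronger than him,}
\end{equation}
and the same holds with the roles of the two sides exchanged.
Criterion \CritG{} counts the satisfied girls and criterion \CritB{} counts
the satisfied boys.
An algorithm \emph{approximates} a criterion within ratio $\rho$ if the
expected count is at least $\rho n$, where $n = \min\{|G|, |B|\}$.
An instance is \emph{balanced} if $|G| = |B|$, and an algorithm for balanced
instances is \emph{conservative} if it always outputs a perfect matching.

\subsection{Our Contribution.}
We prove that under a uniformly random arrival order, each of \CritG{} and
\CritB{} can be approximated within a constant ratio, for all sizes of $G$ and
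$B$ (Theorem~\ref{theorem:main}).
This is Theorem~3.1 of \cite{BEFPPS}.%
\footnote{Statement numbers and comparisons refer to the arXiv version of
\cite{BEFPPS}. Its impossibility results and weighted variants are not treated
here.}
For large balanced instances, we also recover the high probability guarantee
behind it \cite[Lemma~3.2]{BEFPPS}, with $1/5$ replaced by
\[
c \, = \, \tfrac{1}{2} \ln 3 - \tfrac{1}{3} \, = \, 0.2159\ldots
\]
(Lemma~\ref{lemma:balanced}).
Table~\ref{table:comparison} compares the two proofs.

The algorithm of \cite{BEFPPS} samples some boys, uses a second phase to place
the boys who are meant to be satisfied, and uses a third phase to fill the
holes left between them.
Its analysis must therefore control both the number of holes and their
locations.
Our observation is that the second phase is unnecessary: the rule that fills
holes produces satisfied boys by itself, at a rate that can be bounded without
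knowing where the holes are.
The boy arriving at time $t$ has $t$ equally likely relative ranks, and there
are always exactly $n - t + 1$ free girls.
Up to a small error, every two of these girls supply a rank that is favorable
for him.
Summing $(n - t) / (2t)$ over $n/3 < t \leq n$ gives about $c n$.

\begin{table}
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
& \cite[Lemma~3.2]{BEFPPS} & Lemma~\ref{lemma:balanced} \\ \hline
phases after the sample & $2$ & $1$ \\ \hline
phase lengths & multinomial & fixed \\ \hline
ways for the rules to fail & $3$ & $1$ \\ \hline
bad events in the analysis & $5$ & $2$ \\ \hline
satisfied fraction & $1/5 - \epsilon$ & $c - \epsilon$ \\ \hline
\end{tabular}
\end{center}
\caption{\label{table:comparison}%
The two proofs for large balanced instances under a uniformly random arrival
order.}
\end{table}

\subsection{Related Work.}
The closest work is \cite{BEFPPS}, and we are not aware of another proof of
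its theorem.
Several of our ingredients come from there: giving the weakest girls to the
sample, ranking later boys against the sample with a small offset, and the
greedy rule of the third phase, whose failure is analyzed by looking at the
weakest free girl.
The order reversal and the filter in Section~\ref{section:transformations} are
also theirs.
We let the filter have a binomial length, which replaces their estimates and
case distinctions by an exact formula.

The greedy rule is a form of linear probing, or of the parking process of
Konheim and Weiss \cite{KW66}.
Our lucky boys are modeled on the lucky cars of that process, which get their
preferred spot (see \cite{GS06}).
It is a standard fact there that for a uniformly random preference, the chance
of being lucky depends only on the number of vacant spots.

Similar placement rules have been used for other objectives.
Assadi, Balkanski, and Paes Leme \cite{ABP18} combine probing with the
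independence of relative ranks to minimize the number of inversions.
Abrahamsen et al.\ \cite{ABBKK24} apply probing to stochastic online sorting.
For online sorting in random order, Fan and Kang \cite{FK26} use the observed
values to form intervals and give each interval a constant number of cells.

\section{General Transformations}
\label{section:transformations}
Two lemmas reduce the problem to satisfying boys in balanced instances.
We prove both, so that nothing from \cite{BEFPPS} is assumed.

\begin{lemma} \label{lemma:reversal}
In a perfect matching, the number of satisfied girls equals the number of boys
who are satisfied when both orders are reversed.
\end{lemma}
\begin{proof}
The boy of a matched pair $(g, b)$ is unsatisfied exactly when some matched
pair $(g', b')$ has $g' \succ g$ and $b' \prec b$.
The girl is unsatisfied exactly when some matched pair has $g' \prec g$ and
$b' \succ b$.
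Reversal exchanges these conditions.
\end{proof}

Since \DM{} can reverse the orders online, any guarantee of a conservative
algorithm for boys yields the same guarantee for girls.

\begin{lemma} \label{lemma:unbalanced}
Let $\rho > 0$ and suppose that a conservative algorithm approximates \CritB{}
within ratio $\rho$ in balanced instances of every size.
Then, in all instances, \CritB{} can be approximated within ratio $\rho$ and
\CritG{} within ratio $\rho / 8$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lemma:reversal}, we have a conservative algorithm with ratio
$\rho$ for each criterion in balanced instances.
If $|G| \geq |B| = n$, run it on the $n$ strongest girls; the other girls are
in no blocking pair.
So assume that $|B| > |G| = n$.
For \CritB{}, run it on the first $n$ boys; by \eqref{equation:satisfied}, the
unmatched boys do not affect who among these is satisfied.

For \CritG{}, let $h = \lceil n/2 \rceil$ and define $p$ by $(1 - p)^h = 1/2$.
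Skip the first $\mathrm{Binomial}(|B|, p)$ arrivals, so that each boy is
skipped independently with probability $p$.
Let $X$ be the set of boys who are stronger than all skipped boys;
membership in $X$ is recognized upon arrival.
For $j \leq |B|$, we have $|X| \geq j$ exactly when none of the $j$ strongest
boys is skipped.
As $2h \leq n + 1 \leq |B|$,
\[
\Pr(h \leq |X| \leq n) \, = \, (1 - p)^{h} - (1 - p)^{n + 1} \, \geq \, 1/4 \, .
\]
Run the balanced algorithm on the $h$ weakest girls and the first $h$ arrivals
from $X$.
Match further members of $X$ to the other $n - h$ girls while these last, and
leave everyone else unmatched.

Condition on a skipped set for which $h \leq |X| \leq n$.
The $h$ boys of the balanced run arrive in a uniformly random relative order,
so in expectation, at least $\rho h$ girls are satisfied within that run.
Each of them is satisfied in the whole instance: a boy outside the run who is
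stronger than her partner belongs to $X$, so he is matched to one of the
$n - h$ strongest girls.
Overall, we satisfy at least $\rho h / 4 \geq \rho n / 8$ girls in
expectation.
\end{proof}

\section{Random Arrival Order}

\begin{theorem} \label{theorem:main}
There is a universal constant $\rho > 0$ such that under a uniformly random
arrival order, and for all sizes of $G$ and $B$, each of the criteria \CritG{}
and \CritB{} admits an algorithm with approximation ratio $\rho$.
\end{theorem}

We derive the theorem from the next lemma.
Its proof uses Hoeffding's inequality \cite[Theorem~1 and Section~6]{H63} in
the following form.
Let $S$ be a sum of $x$ independent $\{0, 1\}$-valued random variables, or the
number of marked elements in a uniformly random $x$-element subset of a finite
set.
Then, for $\lambda > 0$, each of the events $S \geq \mathbb{E}[S] + \lambda$
and $S \leq \mathbb{E}[S] - \lambda$ has probability at most
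$e^{-2 \lambda^2 / x}$.

\begin{lemma} \label{lemma:balanced}
Let $c = \frac{1}{2} \ln 3 - \frac{1}{3} > \frac{1}{5}$.
There is a deterministic conservative algorithm that, when $|G| = |B| = n$ and
the arrival order is uniformly random, satisfies at least $c n - O(n^{2/3})$
boys with probability tending to $1$ as $n \to \infty$.
\end{lemma}
\begin{proof}
Set $k = \lceil n/3 \rceil$ and $s = \lceil n^{2/3} \rceil$.
Call the first $k$ boys \emph{pivots} and match them to the $k$ weakest girls
in order of arrival.
Call the other boys \emph{late}, and let $g_1 \succ \cdots \succ g_{n - k}$ be
the other girls.
Give them \emph{levels}:
\[
\ell(b) \, = \, \text{the number of pivots stronger than $b$} \, ,
\qquad
\ell(g_j) \, = \, \lceil j/2 \rceil + s \, .
\]
The rest of the algorithm is one rule:
\begin{quote}
\emph{Match each late boy $b$ to the strongest free girl whose level is at
least $\ell(b)$.}
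\end{quote}
If there is no such girl, then we call $b$ \emph{stuck} and match him to the
strongest free girl.
The outcome is always a perfect matching.

A late boy is \emph{lucky} if upon his arrival, some girl of his own level is
free and he is the weakest late boy of that level so far.
The lemma follows from three claims.

\medskip
\noindent
\emph{(i) If no boy is stuck, then every lucky boy is satisfied.}
A lucky boy $b$ is matched to a girl $g$ of his own level.
Let $g' \succ g$ and let $b'$ be the partner of $g'$.
Then $b'$ is late and
\[
\ell(b') \, \leq \, \ell(g') \, \leq \, \ell(g) \, = \, \ell(b) \, .
\]
If $\ell(b') < \ell(b)$, then $b' \succ b$.
Otherwise all four levels are equal, so $b$ would not have received $g$ had
$g'$ been free.
Hence $b'$ arrived before $b$, and $b' \succ b$ because $b$ is lucky.
By \eqref{equation:satisfied}, $b$ is satisfied.

\medskip
\noindent
\emph{(ii) With probability $1 - o(1)$, at least $c n - O(s)$ boys are lucky.}
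Fix $t > k$ and condition on the relative order of the first $t - 1$ arrivals,
which determines the matching so far.
There are $n - t + 1$ free girls.
At most $2s$ of them have a level above $k$, since $n - k \leq 2k$, and each
level has at most two girls.
So at least $(n - t)/2 - s$ of the levels $0, \dots, k$ have a free girl.

The next boy has $t$ equally likely relative ranks.
For each level $i \in \{0, \dots, k\}$, one of these ranks makes him the
weakest late boy of level $i$ so far: the one immediately above the
$(i + 1)$st strongest pivot, or the bottom one if $i = k$.
Hence, whatever the past, he is lucky with probability at least
\[
p_t \, = \, \max \left\{ 0, \, \frac{(n - t)/2 - s}{t} \right\} \, .
\]
The number of lucky boys therefore stochastically dominates a sum of
independent $\mathrm{Bernoulli}(p_t)$ variables.%
\footnote{If the conditional probability of being lucky is $q_t \geq p_t$,
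count a lucky boy only with probability $p_t / q_t$. Boy $t$ is then counted
with probability exactly $p_t$, whatever the past.}
Since $\sum_{t = k + 1}^{n} 1/t = \ln 3 + O(1/n)$, the mean of this sum is at
least
\[
\left( \frac{n}{2} - s \right) \sum_{t = k + 1}^{n} \frac{1}{t}
\, - \, \frac{n - k}{2}
\, = \, c n - O(s) \, .
\]
By Hoeffding's inequality, the sum falls short of its mean by $s$ or more with
probability at most $e^{-2 s^2 / n} = o(1)$.

\medskip
\noindent
\emph{(iii) With probability $1 - o(1)$, no boy is stuck.}
Let $S_x$ be the number of pivots among the $x$ strongest boys.
The arrival times of these boys form a uniformly random $x$-element subset of
$\{1, \dots, n\}$, and $\mathbb{E}[S_x] = x k / n \leq x/3 + 1$.
By Hoeffding's inequality and a union bound,
\begin{equation} \label{equation:spread}
S_x \, < \, (x + 2s)/3 + 1 \qquad \text{for all } 1 \leq x \leq n \, ,
\end{equation}
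except with probability at most $n e^{-8 s^2 / (9n)} = o(1)$.

Suppose that some boy is stuck and let $b$ be the first one.
Let $g_j$ be the weakest girl who is free upon his arrival and let
$i = \ell(g_j)$, so that $i < \ell(b) \leq k$.
The partners of $g_{j + 1}, \dots, g_{n - k}$ all passed over $g_j$ while she
was free, so their levels exceed $i$ too.
This leaves at most $j - 1$ late boys of level at most $i$.
Thus, only $i$ pivots and at most $j - 1$ late boys are stronger than the
$(i + 1)$st strongest pivot, which gives $S_{i + j} \geq i + 1$.
But $j + 2s \leq 2i$, so \eqref{equation:spread} fails at $x = i + j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:main}]
Since $c > 1/5$, there is an $n_0$ such that in balanced instances with
$n \geq n_0$, the algorithm of Lemma~\ref{lemma:balanced} satisfies at least
$n/5$ boys in expectation.
For $n < n_0$, it satisfies at least one boy, namely the partner of the
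strongest girl.
Its ratio is thus at least $\min\{1/5, 1/n_0\}$ for every $n$, and
Lemma~\ref{lemma:unbalanced} completes the proof.
\end{proof}

\begin{thebibliography}{9}

\bibitem{ABBKK24}
M.~Abrahamsen, I.~O. Bercea, L.~Beretta, J.~Klausen, and L.~Kozma.
Online sorting and online TSP: randomized, stochastic, and high-dimensional.
arXiv:2406.19257, 2024.

\bibitem{ABP18}
S.~Assadi, E.~Balkanski, and R.~Paes Leme.
Secretary ranking with minimal inversions.
arXiv:1811.06444, 2018.

\bibitem{BEFPPS}
Y.~Babichenko, Y.~Emek, M.~Feldman, B.~Patt-Shamir, R.~Peretz, and
R.~Smorodinsky.
Stable secretaries.
arXiv:1705.01589, 2017.
Journal version: \emph{Algorithmica}, 81:3136--3161, 2019.

\bibitem{FK26}
C.~Fan and M.~Kang.
Optimal high probability bounds for random order online sorting.
arXiv:2610.15438, 2026.

\bibitem{F89}
T.~S. Ferguson.
Who solved the secretary problem?
\emph{Statistical Science}, 4(3):282--289, 1989.

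\bibitem{GS62}
D.~Gale and L.~S. Shapley.
College admissions and the stability of marriage.
\emph{American Mathematical Monthly}, 69(1):9--15, 1962.

\bibitem{GS06}
I.~M. Gessel and S.~Seo.
A refinement of Cayley's formula for trees.
\emph{Electronic Journal of Combinatorics}, 11(2):R27, 2006.

\bibitem{H63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem{KW66}
A.~G. Konheim and B.~Weiss.
An occupancy discipline and applications.
\emph{SIAM Journal on Applied Mathematics}, 14(6):1266--1274, 1966.

\end{thebibliography}

\end{document}
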